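\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\kt}{\kappa_\theta}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{\Large\textbf{The Exact Sample Size for Model Selection by\\ Two-Stage BRIDGE with Gaussian Instruments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds how many observations two-stage BRIDGE needs to select, with their signs, $k$ relevant regressors out of $p\gg n$ endogenous ones. I assume Gaussian instruments independent of the errors, uncorrelated conditional means of equal variance, a sparse and accurately estimated 1st stage, non-zero coefficients of comparable size, a finite limiting signal-to-noise ratio, and $k=p^{\theta+o(1)}\to\infty$ with $0\le\theta<1$. For every exponent $0<\gamma<1$, the global minimizer has a sharp threshold $n=2k\log p/K_\gamma$, with $K_\gamma$ explicit. Above it some tuning parameter selects the model, and below it no deterministic one does. I also find the limiting estimation error and the numbers of false and missed regressors. For $\theta=0$ and coefficients of equal size, $K_\gamma$ increases strictly from the LASSO constant to the information-theoretic one as $\gamma$ falls from $1$ to $0$. When $\theta=0$, BRIDGE needs strictly fewer observations than adaptive LASSO started from LASSO. When $\theta>0$, the ranking can be reversed.
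\end{abstract}

\section{Introduction}

Genetic data often supply an instrument for each of a very large number of candidate causes, while the number of observed individuals remains moderate. A researcher who wants to find the relevant causes must choose a penalty. Non-convex penalties are harder to compute, so it matters how many observations they save.

I consider the linear model
\[
Y=X'\beta+u,\qquad X=\alpha'Z+v,
\]
where $u$ may be correlated with $v$ and only $k$ of the $p$ entries of $\beta$ are non-zero. A two-stage estimator regresses $Y$ on an estimate of $\E[X|Z]$ with a penalty. BRIDGE uses $\sum_j|b_j|^\gamma$ with $0<\gamma<1$, and adaptive LASSO uses a weighted $\ell_1$ norm. The error in this regression is $u+v'\beta$, which grows with $\beta$. The signal-to-noise ratio is therefore typically bounded by the strength of the instruments, however large the coefficients are. The comparison has to be made at a fixed noise level.

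\textbf{Related literature:} The starting point is Kelekidou \cite{Kel}, who gives conditions for model selection by both two-stage methods and concludes that BRIDGE needs slightly weaker assumptions. The argument there for BRIDGE with $p>n$ follows \cite{HHM}: it uses a marginal criterion, partial orthogonality and $k=o(\sqrt n)$. Other work on IV with many endogenous regressors \cite{LFL,Zhu,GLT,BHN}, and on global minimizers under concave penalties \cite{ZZ}, gives sufficient conditions. Sufficient conditions alone cannot rank two methods.

With exogenous Gaussian regressors, sharp results exist at the two ends of the BRIDGE family. Wainwright \cite{Wai} found the selection threshold of LASSO. For exhaustive search and for optimal procedures, the Gaussian channel capacity gives the constant in several settings \cite{WWR,JB,RXZ}. For $0<\gamma<1$ there are bounds for noiseless recovery \cite{CS,WXT,Sto}. When $p$ is proportional to $n$, non-convex estimators have been analyzed through message passing \cite{ZMW,LAP}; in \cite{ZMW} the link to the global BRIDGE minimizer uses the non-rigorous replica method. I know of no published sharp selection threshold for BRIDGE with noise, even without endogeneity.

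\textbf{Contribution:} I obtain this threshold for every $\gamma\in(0,1)$ in the model of (A.1--A.3) and (B.1--B.2). Its main restrictions are that $\E[X|Z]$ is standard Gaussian and independent of the errors, and that each 1st stage equation has boundedly many instruments. The sparsity $k$ is of order $n/\log p$. Two of the three conditions for selection concern one regressor at a time. The third is an integral inequality, which says that no coalition of irrelevant regressors can replace relevant ones at lower cost. It comes from a one-dimensional description of the global minimizer, which also gives its limiting risk. For adaptive LASSO I obtain the exact threshold when $\log k=o(\log p)$, and necessary and sufficient bounds otherwise. These show that neither method dominates.

The proofs use the scalar lemma of \cite{KF}, the lower bound on non-zero entries of \cite{CXY}, matching pursuit \cite{MZ}, an inradius bound in the spirit of \cite{Glu}, and the leave-one-out method \cite{EBB}. The union bound over all initial segments in Lemma \ref{l:cost} resembles the analysis of the generalized random energy model \cite{Der}.

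\textbf{Structure:} Section 2 sets up the model. Sections 3 and 4 treat BRIDGE and adaptive LASSO. Section 5 discusses computation and evaluates the thresholds. All proofs are in the Appendix.

\section{Notation \& Setup}

The researcher observes $(Y_i,X_i,Z_i)\in\R\times\R^p\times\R^{p_z}$, $i=1,\dots,n$, with
\begin{align*}
\text{1st stage:}\quad &X_{ij}=Z_i'\alpha_j+v_{ij},\qquad j=1,\dots,p,\\
\text{2nd stage:}\quad &Y_i=X_i'\beta+u_i.
\end{align*}
Let $\alpha$ have columns $\alpha_j$. Put $d_i=\alpha'Z_i$ and $\varepsilon_i=u_i+v_i'\beta$, so that $Y_i=d_i'\beta+\varepsilon_i$. Let $S$ be the support of $\beta$ and $k=|S|$. All parameters may depend on $n$.

I write $\norm\cdot$ for the Euclidean or spectral norm, $\norm b_\gamma^\gamma=\sum_j|b_j|^\gamma$, and $\norm b_0$ for the number of non-zero entries. The relation $b=_s\beta$ means $\sgn(b_j)=\sgn(\beta_j)$ for all $j$, and ``w.h.p.'' means with probability tending to one.

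\subsection*{1st Stage}

Let $\hat\alpha$ be the 1st stage estimator and $\hat d_i=\hat\alpha'Z_i$. Both stages may use the same sample.

\subsubsection*{Assumptions}
\begin{enumerate}
\item[\textbf{A.1}] The $Z_i$ are i.i.d.\ $N(0,\Sigma_z)$, where $\Sigma_z$ has bounded absolute row sums and eigenvalues bounded away from $0$. Every row and column of $\alpha$ has a bounded number of non-zero entries, and $\alpha'\Sigma_z\alpha=I_p$.
\item[\textbf{A.2}] The errors have mean $0$ and are independent of the instruments, and $(nk)^{-1}\sum_i\varepsilon_i^2\pto\sigma^2\in(0,\infty)$.
\item[\textbf{A.3}] W.h.p.\ $\hat\alpha$ vanishes wherever $\alpha$ does. Also $\max_j\norm{\hat\alpha_j-\alpha_j}^2=O_p(\log p/n)$ and $\sum_{j\in S}\norm{\hat\alpha_j-\alpha_j}^2=O_p(k/n)$.
\end{enumerate}

(A.1) makes $d_i$ standard Gaussian, the usual benchmark for exact constants. (A.2) leaves the dependence between $u_i$ and $v_i$ free. As an example, take i.i.d.\ observations with $|\beta_j|=1$ on $S$, $u_i$ of bounded variance, and independent, uniformly sub-Gaussian $v_{ij}$ of variance $\sigma^2$. Then (A.2) holds as $k\to\infty$, and $1/(1+\sigma^2)$ is the 1st stage $R^2$. Exogenous regression with noise variance $k\sigma^2$ is the case $\alpha=I$, $v=0$. (A.3) is a 1st stage oracle property, similar to the one assumed in \cite{Kel}. For uniformly sub-Gaussian $v_{ij}$, least squares satisfies it after any procedure that w.h.p.\ selects all the 1st stage models correctly.

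\section{BRIDGE for $p>n$}

Fix $0<\gamma<1$ and let $\hat\beta$ be any global minimizer of
\[
L_n(b)=\frac12\sum_{i=1}^n(Y_i-\hat d_i'b)^2+\lambda_n\sum_{j=1}^p|b_j|^\gamma ,
\]
where $\lambda_n>0$ is deterministic.

\subsubsection*{Assumptions}
\begin{enumerate}
\item[\textbf{B.1}] There are constants with $0<b_0\le|\beta_j|\le b_1$ for $j\in S$. The empirical law of these $|\beta_j|$ converges to the law of a random variable $B$ whose support contains $b_0$.
\item[\textbf{B.2}] $k\to\infty$, $\ \log k/\log p\to\theta\in[0,1)$, and $\ 2k\log p/n\to\kappa\in(0,\infty)$.
\end{enumerate}

A larger $\kappa$ means fewer observations. Put
\[
\kt=(1-\theta)\kappa,\qquad \nu=\frac{2(1-\gamma)}{2-\gamma},\qquad c_\gamma=\nu^{1-\gamma}(2-\nu).
\]
For $x>0$, let $\eta_x(\xi)$ minimize
\[
g_x(z;\xi)=(\xi-z)^2+c_\gamma x^{2-\gamma}|z|^\gamma
\]
over $z$, taking the non-zero minimizer in a tie. Then $\eta_x(\xi)=0$ exactly when $|\xi|<x$. I express the tuning parameter through its threshold $t_n$, defined by $\lambda_n=\frac n2c_\gamma t_n^{2-\gamma}$. Finally, define
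\[
Q(x)=\sigma^2+\E\,(B-\eta_x(B))^2,\qquad
\Psi_t(x)=\int_t^x y^{\gamma-3}\{y^2-\kt Q(y)\}\,dy .
\]

The first result describes the estimator whether or not it selects the model.

\begin{theorem}\label{t:path}
Assume (A.1--A.3), (B.1--B.2) and $t_n\to t\in(0,\infty)$. Suppose that $\Psi_t$ has a unique minimizer $t_*$ on $[t,\infty)$ and that $P(B=t_*)=0$. Then $k^{-1}\sum_{j\in S}(\hat\beta_j-\eta_{t_*}(\beta_j))^2\pto0$, and
\begin{align*}
k^{-1}\norm{\hat\beta-\beta}^2&\pto Q(t_*)-\sigma^2+(1-\gamma)\frac{t_*^2-t^2}{\kt},\\
k^{-1}\#\{j\notin S:\hat\beta_j\ne0\}&\pto\frac{2\log(t_*/t)}{\nu(2-\nu)\kt},\\
k^{-1}\#\{j\in S:\hat\beta_j=0\}&\pto P(B<t_*).
\end{align*}
\end{theorem}

Thus the irrelevant regressors raise the threshold faced by the relevant ones from $t$ to $t_*$. For $0<t\le b_0$, define
\begin{equation}\label{e:K}
K(t)=\min\left\{\frac{t^2}{Q(t)},\ \ \frac{(b_0-t)^2}{\theta\,Q(t)},\ \
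\frac1{1-\theta}\inf_{x>t}\frac{\int_t^xy^{\gamma-1}dy}{\int_t^xy^{\gamma-3}Q(y)\,dy}\right\},
\end{equation}
omitting the middle term if $\theta=0$. Let $K_\gamma=\sup_{0<t<b_0}K(t)$. The main result is the following.

\begin{theorem}\label{t:sel}
Assume (A.1--A.3) and (B.1--B.2).
\begin{enumerate}[i)]
\item Let $t_n\to t\in(0,b_0)$. Then $P(\hat\beta=_s\beta)$ tends to $1$ if $\kappa<K(t)$ and to $0$ if $\kappa>K(t)$.
\item If $\kappa>K_\gamma$, then $P(\hat\beta=_s\beta)\to0$ for every deterministic sequence $\lambda_n>0$.
\end{enumerate}
\end{theorem}

The critical sample size is therefore $2k\log p/K_\gamma$. The first term of \eqref{e:K} keeps each irrelevant regressor out, and the second keeps each relevant one in. The third excludes distant competitors with of order $k$ false regressors. At these sample sizes the shrinkage of BRIDGE does not vanish. However, when $\kappa<K(t)$, any refit on the selected regressors equals its oracle version w.h.p.

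\begin{theorem}\label{t:flat}
Let $\theta=0$ and $|\beta_j|=1$ on $S$.
\begin{enumerate}[i)]
\item The threshold is
\begin{equation}\label{e:flat}
K_\gamma=\max_{0<z\le1}\left[\frac2{\gamma c_\gamma}\cdot
\frac{(\sigma^2+1)^{\gamma/2}-(\sigma^2+(1-z)^2)^{\gamma/2}}{z^\gamma}\right]^{2/(2-\gamma)}.
\end{equation}
\item $K_\gamma$ is strictly decreasing in $\gamma$, with
\[
\lim_{\gamma\uparrow1}K_\gamma=\frac1{1+\sigma^2},\qquad \lim_{\gamma\downarrow0}K_\gamma=\log(1+\sigma^{-2}).
\]
\item If $\kappa>\log(1+\sigma^{-2})$, no procedure based on $(Y_i,X_i,Z_i)_{i\le n}$ and $\alpha$ recovers $S$ w.h.p.\ under all sequences of such models satisfying the assumptions.
\end{enumerate}
\end{theorem}

Part (iii) is the Fano bound of \cite{WWR}, transferred to the IV model. Its least favorable case has $u$ of the same order as $v'\beta$, which (A.2) permits. Over this class, the BRIDGE family covers the whole interval between LASSO and the best possible procedure.

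\section{Adaptive LASSO for $p>n$}

Let $\tilde\beta$ be a two-stage LASSO estimator with penalty $nt_1\sum_j|b_j|$. The adaptive LASSO \cite{Zou} estimator $\hat\beta^{ad}$ minimizes
\[
\frac12\sum_{i=1}^n(Y_i-\hat d_i'b)^2+nt_2\sum_{j=1}^p|b_j|/|\tilde\beta_j|,
\]
with $b_j=0$ whenever $\tilde\beta_j=0$. Put $K_{ad}=b_0^2/(\sigma^2+b_0^2)$.

\begin{theorem}\label{t:ad}
Assume (A.1--A.3) and (B.1--B.2).
\begin{enumerate}[i)]
\item If $\kt>K_{ad}$, then w.h.p.\ every LASSO solution, simultaneously for all $t_1>0$, omits a relevant regressor. Adaptive LASSO then fails for every tuning, even a data-dependent one.
\item Fix $0<t_1<b_0$ and $t_2>0$. Let $r_1^2=\sigma^2+t_1^2$ and $r_2^2=\sigma^2+t_2^2\,\E(B-t_1)^{-2}$. If $t_1^2>\kt r_1^2$ and
\[
r_2\sqrt\kappa\,(r_1\sqrt\kappa-t_1)_+<t_2<(b_0-r_2\sqrt{\theta\kappa})_+\,(b_0-t_1-r_1\sqrt{\theta\kappa})_+,
\]
then $P(\hat\beta^{ad}=_s\beta)\to1$.
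\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:comp}
Under the same assumptions:
\begin{enumerate}[i)]
\item If $\theta=0$, suitably tuned adaptive LASSO is sign consistent for $\kappa<K_{ad}$, and it fails for $\kappa>K_{ad}$. Moreover $K_\gamma>K_{ad}$ for every $\gamma\in(0,1)$.
\item Let $\theta>0$ and $1<\kappa<1/(1-\theta)$. For every sufficiently small $\sigma$, suitably tuned adaptive LASSO is sign consistent, while $\kappa>K_\gamma$ for all $\gamma$ sufficiently close to $1$.
\end{enumerate}
\end{theorem}

When $\theta>0$, the initial LASSO can afford many false regressors, which the second step removes. BRIDGE with $\gamma$ near $1$ must exclude all of them at once, and the resulting shrinkage inflates its residual.

\section{Computation}

\subsubsection*{Algorithm}

The algorithm used in \cite{Kel} starts from LASSO and solves weighted $\ell_1$ problems, with weights proportional to $|b_j|^{\gamma-1}$ at the previous iterate. A coefficient that is zero stays zero. Suppose that $\theta=0$ and $K_{ad}<\kappa<K_\gamma$. Then suitably tuned BRIDGE selects the model, but by Theorem \ref{t:ad} w.h.p.\ no iterate of this algorithm does. To obtain the saving in observations, an algorithm must be able to leave the LASSO support.

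\subsubsection*{Numerical Values}

Table \ref{tab} evaluates \eqref{e:flat} at the three exponents in the main simulations of \cite{Kel}. These are limiting constants, and convergence to them may be slow.

\begin{table}[ht]
\centering
\caption{Critical $n/(k\log p)$ for $\theta=0$ and $|\beta_j|=1$ on $S$}\label{tab}
\begin{tabular}{cccccc}
\toprule
$1/(1+\sigma^2)$ & Lower bound & $\gamma=0.2$ & $\gamma=0.5$ & $\gamma=0.8$ & Adaptive LASSO\\
\midrule
0.5 & 2.89 & 2.90 & 3.00 & 3.33 & 4.00\\
0.9 & 0.87 & 0.90 & 0.99 & 1.32 & 2.22\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In the Gaussian model studied here, two-stage BRIDGE has an explicit critical sample size. When $\log k=o(\log p)$ it is strictly below that of adaptive LASSO started from LASSO. When $k$ is a power of $p$, adaptive LASSO can be better. I have not determined the exact adaptive LASSO threshold for $\theta>0$, or the constants for correlated conditional means. The results concern the global BRIDGE minimizer and do not show that it can be computed in polynomial time.

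\appendix
\section*{Appendix}

Let $A$ and $\hat A$ have rows $d_i'/\sqrt n$ and $\hat d_i'/\sqrt n$, and columns $a_j$ and $\hat a_j$. Put $E=\hat A-A$, $w=(\varepsilon_i)_i/\sqrt n$ and $y=A\beta+w$. The entries of $A$ are i.i.d.\ $N(0,1/n)$ and independent of $w$, and $\norm w^2/k\pto\sigma^2$. BRIDGE minimizes
\[
F(b)=\norm{y-\hat Ab}^2+c_\gamma t_n^{2-\gamma}\norm b_\gamma^\gamma .
\]
By (B.2), $k=o(n)$, $\log p=o(n)$, $n=p^{\theta+o(1)}$ and $2k\log(p/k)/n\to\kt$. The constants $c,C>0$ may change between appearances. For matrices with $l\le2$ columns, $\norm\cdot$ is the Frobenius norm.

\begin{lemma}[cf.\ \cite{KF}]\label{l:scalar}
Let $\phi_x(z)=z+\frac\gamma2c_\gamma x^{2-\gamma}z^{\gamma-1}$ for $z>0$, and $m_x(\xi)=\min_zg_x(z;\xi)$.
\begin{enumerate}[(a)]
\item $2f\rho-f^2\le c_\gamma|f|^\gamma|\rho|^{2-\gamma}$ for all real $f,\rho$. If the ratio of the two sides tends to $1$, then $f/\rho\to\nu$.
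\item $\phi_x(\nu x)=x$, and $\phi_x$ has derivative at least $1-\gamma/2$ on $[\nu x,\infty)$. For $|\xi|<x$ the only minimizer of $g_x$ is $0$. For $|\xi|>x$ the only minimizer is $\sgn(\xi)\phi_x^{-1}(|\xi|)$, with the inverse taken on $[\nu x,\infty)$. For $|\xi|=x$ both are minimizers. For $|\xi|\ge x$, $|\xi-\eta_x(\xi)|\le(1-\nu)x$.
\item Let $(x,\xi)$ range over a compact subset of $(0,\infty)\times\R$ on which $|\xi|\ne x$. Then $g_x(z;\xi)-m_x(\xi)\ge c\,(z-\eta_x(\xi))^2$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $q^{1-\gamma}(2-q)$, $q\ge0$, has its unique maximum $c_\gamma$ at $\nu$. This gives (a), and shows that $0$ minimizes $g_x$ exactly when $|\xi|\le x$, uniquely if $|\xi|<x$. Positive stationary points solve $\phi_x(z)=\xi$. Since $\phi_x$ is convex, only the larger root can be a minimum. Substitution at $\nu x$ and the fact that $\phi_x(z)-z$ decreases give the rest of (b). Part (c) follows by compactness: the minimizer is unique, the second derivative at a non-zero minimizer is at least $2-\gamma$, the term $|z|^\gamma$ dominates near $0$, and $z^2$ dominates at infinity.
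\end{proof}

\begin{lemma}\label{l:mat}
Let $M$ be fixed and $1\le N=o(k)$.
\begin{enumerate}[(a)]
\item W.h.p.\ the singular values of $A_J$ and $\hat A_J$ lie in $[c,C]$ for all $|J|\le Mk$. Also $\max_{|J|\le Mk}\norm{E_J}=O_p(k^{-1/2})$.
\item $\max_{|J|\le N}\norm{A_{S\cup J}'A_{S\cup J}-I}=o_p(1)$, and likewise for $\hat A$. In particular all columns have norm $1+o_p(1)$, uniformly. Also $\norm{A_S'w}^2=o_p(k)$.
\item Let $l\le2$. Let $q\in\R^l$ and $h\in\R^{p\times l}$ be deterministic with bounded entries, with $h$ zero outside the rows in $S$. Put $e=wq'+Ah$. On an enlarged probability space,
\[
\norm{A'e-h-\Gamma}=o_p(1),
\]
where, given $e$, the rows of $\Gamma$ are i.i.d.\ $N(0,e'e/n)$. Also $\norm{Eh}$ and $\max_{|J|\le N}\norm{E_{S\cup J}'e}$ are $o_p(1)$.
\item In (c), let $l=1$, $\norm e^2/k\pto r^2>0$ and $\xi=\beta-h+A'e$. Then
\[
\max_{j\notin S}|\xi_j|\pto r\sqrt\kappa,\qquad \min_{j\in S}\sgn(\beta_j)\xi_j\pto b_0-r\sqrt{\theta\kappa},
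\]
and $\#\{j\notin S:|\xi_j|>x\}=o_p(k)$ for each $x>r\sqrt{\kt}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $J$, the singular values of $A_J$ are within $\sqrt{|J|/n}+x$ of $1$ except with probability $2e^{-nx^2/2}$ \cite{DS}. There are $e^{O(n)}$ sets of size at most $Mk$, and $e^{o(n)}$ of size at most $N$. This proves the upper bound in (a) and the first claim in (b) for $A$. For a unit vector $b$, $P(\norm{Ab}\le x)\le(x\sqrt e)^n$. The $Mk$-sparse unit vectors have an $x/(2C)$-net, on each support, of total size at most $\exp(M\kappa n/2+o(n))$. A small fixed $x$ gives the lower bound. Given $w$, $\norm{A_S'w}^2$ has mean $k\norm w^2/n$.

Only $O(p)$ instruments appear in $\alpha$, and $E_J$ involves $O(k)$ of them. The same union bound shows that these submatrices of the instrument matrix $Z/\sqrt n$ have bounded norm w.h.p. The rows and columns of $\hat\alpha-\alpha$ have boundedly many non-zero entries, so $\norm{\hat\alpha-\alpha}=O_p(\sqrt{\log p/n})=O_p(k^{-1/2})$. The claims about $E_J$ and $\hat A$ follow.

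For (c), let $\Pi$ project onto the column span of $h$, and let $\tilde A$ be an independent copy of $A$. Then $A^*=\tilde A\Pi+A(I-\Pi)$ has the law of $A$ and is independent of $e$. With $\Gamma=(A^*)'e$,
\[
A'e-h-\Gamma=\Pi A'wq'+(\Pi A'A\Pi-\Pi)h-\Pi\tilde A'e .
\]
Each term is $O_p(\sqrt{k/n})$ because $\Pi$ has rank at most $2$. Next, $\norm{Eh}^2\le C\sum_{j\in S}\norm{\hat\alpha_j-\alpha_j}^2=o_p(1)$ w.h.p. Given $w$, the mean of $Z'e/\sqrt n$ is $\Sigma_z\alpha h$, which has bounded entries. By Gaussian and Bernstein tail bounds, the deviations from this mean are $O_p(\sqrt{k\log p/n})=O_p(1)$, uniformly over the $O(p)$ instruments in use. Hence $\norm{E_{S\cup J}'e}^2\le O_p(1)\sum_{j\in S\cup J}\norm{\hat\alpha_j-\alpha_j}^2=O_p(k/n+N/k)$.

For (d), the maximum of $m\to\infty$ independent standard normals is $(1+o_p(1))\sqrt{2\log m}$. For each $\delta>0$, a positive fraction of $S$ has $|\beta_j|\le b_0+\delta$. This gives both limits. Finally, the conditional expected number of $j$ with $|\Gamma_j|>x-\delta$ is $p^{1-(x-\delta)^2/(\kappa r^2)+o_p(1)}=o_p(k)$ for small $\delta$.
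\end{proof}

The next two lemmas determine the price of fitting a residual with irrelevant regressors.

\begin{lemma}\label{l:reach}
Fix $0<\varrho<\sqrt{\kt}$. W.h.p.\ $\max_{j\notin S}|\hat a_j'e|\ge\varrho\norm e/\sqrt k$ for all $e\in\R^n$.
\end{lemma}

\begin{proof}
Take $\varrho<\varrho_1<\sqrt{\kt}$. For a fixed unit vector $e$, the number of $j\notin S$ with $|a_j'e|\ge\varrho_1/\sqrt k$ is binomial with mean $p^{1-\varrho_1^2/\kappa+o(1)}\ge p^{\theta+c}$. It is below $k$ with probability at most $\exp(-p^{\theta+c}/8)$. Since $n=p^{\theta+o(1)}$, w.h.p.\ there are $k$ such indices at every point of a $\delta$-net of the sphere of size $(3/\delta)^n$. For any unit $e$, let $J$ consist of $k$ such indices for a nearest net point. Then $\norm{\hat A_J'e}\ge\varrho_1-C\delta-\norm{E_J}\ge\varrho$ for small $\delta$. Some entry of $\hat A_J'e$ has modulus at least $\varrho/\sqrt k$.
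\end{proof}

\begin{lemma}\label{l:cost}
Fix $M\ge1$. Consider $h$ supported on $S$ and $x$ supported outside $S$, with $\norm h^2,\norm x^2,\norm x_0\le Mk$. Put $y_0=w+Ah$.
\begin{enumerate}[(a)]
\item Uniformly in $(h,x)$,
\[
\norm{y_0}^\gamma-\norm{y_0-Ax}^\gamma\le\frac{\gamma c_\gamma}2\Big(\frac\kt k\Big)^{1-\gamma/2}\norm x_\gamma^\gamma+o_p(k^{\gamma/2}).
\]
\item Suppose a random pair $(h,x)$ attains equality in (a) up to $o_p(k^{\gamma/2})$, and the non-zero entries of $x$ are w.h.p.\ bounded away from $0$. If $\norm{y_0}/\sqrt k\pto r$ and $\norm{y_0-Ax}/\sqrt k\pto r_0>0$, then
\[
\frac{\norm x^2}k\pto(1-\gamma)(r^2-r_0^2),\qquad \frac{\norm x_0}k\pto\frac{2\log(r/r_0)}{\nu(2-\nu)\kt}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a bound on all initial segments.} Fix $\delta\in(0,1)$ and round $h,x$ toward zero to multiples of $\delta$. This does not increase $\norm x_\gamma$, and by Lemma \ref{l:mat}(a) it changes both residuals by at most $C\delta\sqrt k$. The number of rounded pairs with $\norm x_0=i$ is at most
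\[
\binom pi e^{O(k)}\le(p/k)^ie^{O(k)}.
\]
For such a pair, relabel the non-zero entries as $x_1,\dots,x_i$ in order of decreasing modulus, breaking ties by the original index. Relabel the columns accordingly. Let $y_j=y_{j-1}-x_ja_j$, let $\rho_j$ be the cosine between $a_j$ and $y_{j-1}$, and put
\[
\ell_j=-\log(1-\rho_j^2),\qquad\Lambda_j=\ell_1+\dots+\ell_j,\qquad \tau=\frac{2\log(p/k)}{(1-\delta)(n-1)} .
\]
For a fixed pair and $w\ne0$, the $\rho_j^2$ are independent $\mathrm{Beta}(\frac12,\frac{n-1}2)$ variables. Therefore
\[
\E\, e^{(1-\delta)(n-1)\ell_j/2}=\frac{\mathrm B(\frac12,\delta\frac{n-1}2)}{\mathrm B(\frac12,\frac{n-1}2)}\to\delta^{-1/2}.
\]
Markov's inequality gives $P(\Lambda_i>\delta+i\tau)\le(k/p)^ie^{O(k)-cn}$. As $k=o(n)$, w.h.p.\ this event occurs for no rounded pair. Every initial segment of a rounded $x$ is again a rounded vector, with the same ordering. So w.h.p., for all pairs,
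\begin{equation}\label{e:prefix}
\Lambda_j\le\delta+j\tau\qquad\text{for all }j\le i.
\end{equation}
Now let $\delta=\delta_n\to0$ slowly enough that this remains true. Then $k\tau\to\kt$, and it suffices to prove both claims for the rounded pair.

\emph{Step 2: one regressor.} Put $f_j=x_j\norm{a_j}/\norm{y_{j-1}}$ and $\zeta_j=2f_j\rho_j-f_j^2\le\rho_j^2$. Then
\[
\Delta_j:=\log\frac{\norm{y_{j-1}}^2}{\norm{y_j}^2}=-\log(1-\zeta_j)\le\ell_j .
\]
Let $\psi(\ell)=\ell^{1-\gamma/2}(1+\ell)^{\gamma/2}$, which is concave and increasing. If $\zeta_j>0$, convexity of $-\log(1-\cdot)$, Lemma \ref{l:scalar}(a) and $\rho_j^2\ge\ell_j/(1+\ell_j)$ give
\begin{equation}\label{e:one}
\Delta_j\le\zeta_j\ell_j/\rho_j^2\le c_\gamma|f_j|^\gamma\psi(\ell_j).
\end{equation}
The outer inequality is trivial if $\zeta_j\le0$.

\emph{Step 3: summation.} To remove $\delta$ from \eqref{e:prefix}, put
\[
\tilde\ell_j=(\Lambda_j-\delta)_+-(\Lambda_{j-1}-\delta)_+=\vartheta_j\ell_j,\qquad s_j=\norm{y_j}e^{-(\delta-\Lambda_j)_+/2},
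\]
where $0\le\vartheta_j\le1$. Then
\[
\log(s_{j-1}^2/s_j^2)=\Delta_j-(1-\vartheta_j)\ell_j\le\vartheta_j\Delta_j\le c_\gamma|f_j|^\gamma\psi(\tilde\ell_j).
\]
Let $q_j=\tilde\ell_j/\tau$. The tangent to $\psi$ at $\tau$ gives $\psi(\tilde\ell_j)\le\psi(\tau)(1-\chi+\chi q_j)$, where $\chi=1-\frac{\gamma}{2(1+\tau)}$. Put $G=\frac\gamma2c_\gamma\psi(\tau)\max_j\norm{a_j}^\gamma$. Using $1-e^{-z}\le z$ and $s_{j-1}\le\norm{y_{j-1}}$,
\begin{equation}\label{e:D}
D_j:=s_{j-1}^\gamma-s_j^\gamma\le G|x_j|^\gamma\frac{\psi(\tau q_j)}{\psi(\tau)}\le G|x_j|^\gamma(1-\chi+\chi q_j)=:\bar D_j .
\end{equation}
By \eqref{e:prefix}, all partial sums of $q_j-1$ are non-positive. The weights $|x_j|^\gamma$ decrease, so summation by parts gives $\sum_j|x_j|^\gamma(q_j-1)\le0$. Hence
\[
e^{-\gamma\delta/2}\norm{y_0}^\gamma-\norm{y_i}^\gamma\le\sum_jD_j\le\sum_j\bar D_j\le G\norm x_\gamma^\gamma,
\]
which proves (a).

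\emph{Step 4: near equality.} Under (b), w.h.p.\ $\sum_j(\bar D_j-D_j)\le\epsilon^2k^{\gamma/2}$ for some $\epsilon=\epsilon_n\to0$. Call $j$ regular if $D_j\ge(1-\epsilon)\bar D_j$, and exceptional otherwise. Since $\psi(\tau q)/\psi(\tau)\le q^{1-\gamma/2}+\tau^{\gamma/2}q$, strict concavity forces $q_j\to1$ uniformly over regular $j$. Near equality in \eqref{e:one} then forces $f_j/\rho_j\to\nu$. At most one regular index has $\vartheta_j<1$. It has $\bar D_j=o(k^{\gamma/2})$, and I declare it exceptional. For the remaining regular indices, uniformly,
\begin{equation}\label{e:reg}
\Delta_j\sim\nu(2-\nu)\kt/k,\qquad x_j^2\sim\frac\nu{2-\nu}\big(\norm{y_{j-1}}^2-\norm{y_j}^2\big).
\end{equation}

Over the exceptional indices, $\sum\bar D_j$ and $\sum|D_j|$ are $o(k^{\gamma/2})$. As $|x_j|\ge c$, there are $o(k)$ of them and their $\ell_j$ sum to $o(1)$. Regular indices have $D_j>0$, so all $\norm{y_j}$ are of exact order $\sqrt k$. The exceptional $|\Delta_j|$, and hence the exceptional $|\zeta_j|$, therefore sum to $o(1)$. Since $f_j^2\le4\rho_j^2+2|\zeta_j|$, the exceptional $x_j^2$ sum to $o(k)$. Summing \eqref{e:reg} and using $\nu/(2-\nu)=1-\gamma$ proves (b).
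\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:path}}

Apply Lemma \ref{l:scalar}(b) to $F$ as a function of one coordinate. With $\hat e=y-\hat A\hat\beta$, uniformly in $j$ and for any sequence $t_n$,
\begin{equation}\label{e:coord}
\hat\beta_j\ne0\ \Rightarrow\ |\hat\beta_j|\ge(\nu-o_p(1))t_n,\qquad
\hat\beta_j=0\ \Rightarrow\ |\hat a_j'\hat e|\le(1+o_p(1))t_n .
\end{equation}
W.h.p.\ $F(\hat\beta)\le\norm y^2\le Ck$. So $\norm{\hat\beta}_0\le Ck$, and Lemma \ref{l:mat}(a) gives $\norm{\hat\beta}^2\le Ck$ and $\norm{E\hat\beta}=O_p(1)$.

\emph{The reduced problem.} Let $s=t/\sqrt{\kt}$ and
\[
H(r)=\min_{a\ge0}\Big\{a^2+\frac2\gamma s^{2-\gamma}(r^\gamma-a^\gamma)_+\Big\}.
\]
The unique minimizer is $a=\min(r,s)$. As a function of $r^2$, $H$ is concave with slope $\min\{1,(s/r)^{2-\gamma}\}$. For $b$ supported on $S$, let $r(b)^2=\sigma^2+\norm{\beta-b}^2/k$. By Lemma \ref{l:mat}(b), $\norm{y-Ab}^2/k=r(b)^2+o_p(1)$ uniformly over $\norm b^2\le Ck$.

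For $x\ge t$ put $\rho=x/\sqrt{\kt}$ and $\omega=(t/x)^{2-\gamma}$. The tangent to $H$ at $\rho^2$ gives
\begin{equation}\label{e:tan}
H(r(b))+\frac{c_\gamma t^{2-\gamma}}k\norm b_\gamma^\gamma\le H(\rho)+\omega\Big\{\sigma^2-\rho^2+\frac1k\sum_{j\in S}g_x(b_j;\beta_j)\Big\},
\end{equation}
with equality at $x=\max\{t,r(b)\sqrt{\kt}\}$. Define
\[
U(x)=H(\rho)+\omega\{\sigma^2-\rho^2+\E\, m_x(B)\}.
\]
The function $\omega m_x(B)=\min_z\{\omega(B-z)^2+c_\gamma t^{2-\gamma}|z|^\gamma\}$ is concave in $\omega$, with derivative $(B-\eta_x(B))^2$ almost everywhere. Hence $dU=(Q(x)-\rho^2)\,d\omega$, and
\begin{equation}\label{e:U}
U(t)=\sigma^2+\E\, m_t(B),\qquad U(x)-U(t)=\frac{(2-\gamma)t^{2-\gamma}}{\kt}\Psi_t(x).
\end{equation}

\emph{Upper bound.} Fix $x\ge t$ and $0<\varrho<\sqrt{\kt}$. Start from $b=\eta_x(\beta)$, with residual $e=y-\hat Ab$. While $\norm e>s\sqrt k$, choose $j$ by Lemma \ref{l:reach} and add to $b_j$ a step of size $a=\nu\varrho\norm e/\sqrt k$ and sign $\sgn(\hat a_j'e)$. This lowers $\norm e^2$ by at least $(1-o_p(1))\nu(2-\nu)\varrho^2\norm e^2/k$, so the procedure stops. By concavity, each step lowers $\norm e^\gamma$ by at least
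\[
(1-o_p(1))\frac{\gamma c_\gamma}2\Big(\frac{\varrho^2}k\Big)^{1-\gamma/2}a^\gamma .
\]
Sum this over all steps but the last, whose size is $O_p(1)$. Since $|\cdot|^\gamma$ is subadditive, the added penalty divided by $k$ is at most $\frac2\gamma(t/\varrho)^{2-\gamma}(r^\gamma-s^\gamma)_++o_p(1)$, where $r=r(\eta_x(\beta))$. The final $\norm e^2/k$ is at most $\min(r,s)^2+o_p(1)$. Letting $\varrho\uparrow\sqrt{\kt}$ and using \eqref{e:tan},
\begin{equation}\label{e:up}
F(\hat\beta)/k\le U(x)+o_p(1)\qquad\text{for each }x\ge t.
\end{equation}
This part does not use the assumptions on $t_*$.

\emph{Lower bound.} Let $\hat r=r(\hat\beta_S)$, $\hat a=\norm{\hat e}/\sqrt k$ and $\hat x=\max\{t,\hat r\sqrt{\kt}\}$. Lemma \ref{l:cost}(a) and equality in \eqref{e:tan} give
\begin{align*}
F(\hat\beta)/k&\ge\hat a^2+\frac2\gamma s^{2-\gamma}(\hat r^\gamma-\hat a^\gamma)_++\frac{c_\gamma t^{2-\gamma}}k\norm{\hat\beta_S}_\gamma^\gamma-o_p(1)\\
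&\ge U(\hat x)+\frac{(t/\hat x)^{2-\gamma}}k\sum_{j\in S}\{g_{\hat x}(\hat\beta_j;\beta_j)-m_{\hat x}(\beta_j)\}-o_p(1).
\end{align*}
Compare this with \eqref{e:up} at $x=t_*$. Then $\hat x\pto t_*$, the last sum is $o_p(k)$, and both inequalities are equalities up to $o_p(1)$.

Lemma \ref{l:scalar}(c) applies to the summands with $||\beta_j|-t_*|\ge\delta$. The others form an arbitrarily small fraction as $\delta\downarrow0$, and each is at least $\frac12(\hat\beta_j-\eta_{t_*}(\beta_j))^2-C$. This proves the first claim and $\hat r^2\pto Q(t_*)$. With \eqref{e:coord}, it also gives the number of missed regressors.

Near equality in the second line gives $\hat a-\min(\hat r,s)\pto0$. Near equality in the first then lets us apply Lemma \ref{l:cost}(b) to $\hat\beta_{S^c}$. Since $\max(\hat r,s)\pto t_*/\sqrt{\kt}$, it gives the two remaining limits. \qed

\medskip
Exact selection requires control of every coordinate. For $b\in\R^{p\times l}$, $l\le2$, define
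\[
\xi(b)=b+\hat A'(y\one'-\hat Ab),\qquad \xi^0(b)=b+A'(y\one'-Ab).
\]

\begin{lemma}\label{l:loo}
Let $f$ act on row $j$ by a deterministic map $f_j:\R^l\to\R^l$. Suppose that the $f_j$ are uniformly Lipschitz, the $f_j(0)$ are bounded, and $f_j(0)=0$ for $j\notin S$. Put $z=f(\beta\one')$ and $\xi^*=\xi^0(z)$. Suppose that, for some $c>0$ and all but $o_p(k)$ indices $j\notin S$, $f_j$ vanishes within distance $c$ of $\xi^*_j$. Then w.h.p.\ there is $b$ with
\[
b=f(\xi(b)),\qquad\norm{b-z}^2=o_p(k),\qquad\max_j\norm{\xi_j(b)-\xi_j^*}=o_p(1).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:mat}(c) with $h=\beta\one'-z$ and $e=w\one'+Ah$. The rows of $\xi^*$ are w.h.p.\ bounded, and $\sum_{j\in S}\norm{\xi_j^*-\beta_j\one'}^2=o_p(k)$. Hence $\norm{f(\xi^*)-z}^2=o_p(k)$. Choose $N\to\infty$ with $N=o(k)$, such that this quantity and the number of excepted indices are $o_p(N)$.

Let $\mathcal K$ be the closed set of $b$ with $\norm{b-z}^2\le N$ and at most $N$ non-zero rows outside $S$. Put $\norm b_*=\max_{|J|\le2N}\norm{b_{S\cup J}}$. By Lemma \ref{l:mat}(b), uniformly on $\mathcal K$,
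\begin{equation}\label{e:lip}
\norm{\xi(b)-\xi(\tilde b)}_*+\norm{\xi^0(b)-\xi^0(\tilde b)}_*\le o_p(1)\norm{b-\tilde b}.
\end{equation}
Also $\xi(b)-\xi^0(b)=E'e-E'A(b-z)-\hat A'Ez-\hat A'E(b-z)$. By Lemma \ref{l:mat}(a,c),
\begin{equation}\label{e:pert}
\sup_{b\in\mathcal K}\norm{\xi(b)-\xi^0(b)}_*=o_p(1).
\end{equation}
So for $b\in\mathcal K$, only $o_p(N)$ rows of $\xi(b)$ or $\xi^0(b)$ differ from those of $\xi^*$ by more than $c$. It follows that $T=f\circ\xi$ and $T^0=f\circ\xi^0$ send $\mathcal K$ to matrices within $o_p(\sqrt N)$ of $z$, with $o_p(N)$ non-zero rows outside $S$.

Let $T^j$ apply $T^0$ and then reset row $j$ to $\beta_j\one'$. By \eqref{e:lip}, w.h.p.\ $T$, $T^0$ and all $T^j$ are $\frac12$-contractions of $\mathcal K$. Their fixed points $b$, $b^0$ and $b^j$ satisfy
\[
\norm{b-b^0}=o_p(1),\qquad\norm{b^j-b^0}\le2\norm{b^0_j-\beta_j\one'}.
\]
By \eqref{e:lip} and \eqref{e:pert}, it remains to bound the rows of $\Delta=\xi^0(b^0)-\xi^*$. We have
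\[
\Delta_j=\{\xi_j^0(b^0)-\xi_j^0(b^j)\}-(\norm{a_j}^2-1)h_j-a_j'A_{-j}(b^j-z)_{-j}.
\]
Since $b_j^0=f_j(\xi_j^*+\Delta_j)$, the first term is $o_p(1)(1+\norm{\Delta_j})$, uniformly in $j$. The second is uniformly $o_p(1)$. For the third, define $b^j$ on the whole sample space as the limit of the iterates of $T^j$, started from $z$ with row $j$ reset, and as $0$ if there is no limit. These iterates do not involve $a_j$. The third term is thus conditionally Gaussian, and a union bound makes it $O_p(\sqrt{N\log p/n})=o_p(1)$ for all $j$. Hence $\max_j\norm{\Delta_j}=o_p(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:sel}}

Let $t_n\to t\in(0,\infty)$. By Lemma \ref{l:scalar}(b), there is $0<\nu_0<\nu$ such that $\phi=\phi_{t_n}$ has derivative at least $\frac12$ on $[\nu_0t_n,\infty)$. Using the inverse on that interval, set
\[
f_j(\xi)=\sgn(\beta_j)\,\phi^{-1}\big(\max\{\sgn(\beta_j)\xi,\ \phi(\nu_0t_n)\}\big)\quad(j\in S),\qquad f_j=0\quad(j\notin S).
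\]
Lemma \ref{l:loo} gives a fixed point $b$. W.h.p.\ it is the only one, because $f\circ\xi$ contracts the whole space of vectors supported on $S$. By Lemma \ref{l:mat}(d), for some $r>0$,
\begin{equation}\label{e:marg}
\max_{j\notin S}|\xi_j(b)|\pto r\sqrt\kappa,\qquad\min_{j\in S}\sgn(\beta_j)\xi_j(b)\pto b_0-r\sqrt{\theta\kappa}.
\end{equation}
If $t\le b_0$, then $r^2=Q(t)$ and $F(b)/k\pto U(t)$.

\emph{Success.} Let $t<b_0$ and $\kappa<K(t)$. By \eqref{e:marg} and the first two terms of \eqref{e:K}, w.h.p.\ $|\xi_j(b)|\le t_n-c$ outside $S$ and $\sgn(\beta_j)\xi_j(b)\ge t_n+c$ on $S$. So $b_j=\eta_{t_n}(\xi_j(b))$ for every $j$. The third term of \eqref{e:K} gives $\Psi_t(x)>0$ for $x>t$. Thus $t_*=t$, and by Theorem \ref{t:path}, $\hat\beta$ has $o_p(k)$ non-zero entries outside $S$. With $h=\hat\beta-b$, Lemmas \ref{l:scalar}(c) and \ref{l:mat}(b) give
\begin{align*}
0\ge F(\hat\beta)-F(b)&=\norm{\hat Ah}^2-\norm h^2+\sum_j\{g_{t_n}(\hat\beta_j;\xi_j(b))-g_{t_n}(b_j;\xi_j(b))\}\\
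&\ge(c-o_p(1))\norm h^2 .
\end{align*}
Hence w.h.p.\ $\hat\beta=b=_s\beta$.

\emph{Failure.} On the event $\hat\beta=_s\beta$, stationarity gives $\sgn(\beta_j)\xi_j(\hat\beta)=\phi(|\hat\beta_j|)$ for $j\in S$. By \eqref{e:coord}, outside an event of vanishing probability, $\hat\beta$ is then a fixed point and so equals $b$. Using \eqref{e:coord}, \eqref{e:marg} and \eqref{e:up}, the probability of $\hat\beta=_s\beta$ tends to $0$ unless
\[
r\sqrt\kappa\le t\le b_0-r\sqrt{\theta\kappa}\qquad\text{and}\qquad U(t)\le U(x)\ \text{ for all }x>t.
\]
By \eqref{e:U}, these conditions say that $t\le b_0$ and $\kappa\le K(t)$. This proves (i).

For (ii), pass to subsequences so that $t_n\to t\in[0,\infty]$. The case $0<t<\infty$ is covered above, provided that $K(b_0)\le K_\gamma$. If $\theta>0$, then $K(b_0)=0$. If $\theta=0$, splitting the integrals in \eqref{e:K} at $b_0$ gives $K(t)\ge\min\{K(b_0),\inf_{t\le x\le b_0}x^2/Q(x)\}$. As $Q$ is left continuous at $b_0$, letting $t\uparrow b_0$ proves the claim.

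If $t=\infty$, each non-zero entry costs at least $ct_n^2$ by \eqref{e:coord}, so $\norm{\hat\beta}_0=o_p(k)$. If $t=0$, every vector supported on $S$ leaves a residual of norm at least $(\sigma-o_p(1))\sqrt k$. Lemma \ref{l:reach} then contradicts the second part of \eqref{e:coord}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:flat}}

(i) Let $C_\gamma$ be the right side of \eqref{e:flat}. With $\rho=x/\sqrt\kappa$, put
\[
\Phi(x,z)=\rho^{\gamma-2}\{\sigma^2+(1-z)^2\}+\Big(\frac2\gamma-1\Big)\rho^\gamma+c_\gamma\kappa^{1-\gamma/2}|z|^\gamma .
\]
For fixed $x$, its minimizers in $z$ are those of $g_x(\cdot\,;1)$. As in \eqref{e:U}, $\min_z\Phi(x,z)-\min_z\Phi(t,z)$ is a positive multiple of $\Psi_t(x)$. On the other hand,
\[
\min_{x>0}\Phi(x,z)=\frac2\gamma\{\sigma^2+(1-z)^2\}^{\gamma/2}+c_\gamma\kappa^{1-\gamma/2}|z|^\gamma,
\]
and $z=0$ minimizes this exactly when $\kappa\ge C_\gamma$.

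If $\kappa<C_\gamma$, no joint minimizer has $z=0$, so a joint minimizer $(t,z)$ has $t<1$. Then $\Psi_t\ge0$, and letting $x\downarrow t$ also gives $t^2\ge\kappa Q(t)$. So $K(t)\ge\kappa$. If $\kappa\ge C_\gamma$, some $(x,0)$ is a joint minimizer, and necessarily $x\ge1$. Then $\Psi_t(x)\le0$, and hence $K(t)\le\kappa$, for every $t<1$. Thus $K_\gamma=C_\gamma$.

(ii) Let $P_\gamma(z)$ be the power mean of order $1-\gamma/2$ of $(\sigma^2+1-x)^{-1}$, for $x$ uniform on $[0,z(2-z)]$. Formula \eqref{e:flat} reads
\[
K_\gamma=\max_{0<z\le1}P_\gamma(z)W_\nu(z),\qquad W_\nu(z)=\Big(\frac z\nu\Big)^\nu\Big(\frac{2-z}{2-\nu}\Big)^{2-\nu}.
\]
The mean $P_\gamma(z)$ increases in $z$ and strictly decreases in $\gamma$. Also $W_\nu(z)\le W_\nu(\nu)=1$, and $W_\nu(z)$ increases in $\nu$ while $\nu\le z$. Lowering $\gamma$ raises $\nu$ to some $\tilde\nu$. Replacing a maximizer $z$ by $\max(z,\tilde\nu)$ then strictly raises the product. This proves monotonicity.

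Next, $(1+\sigma^2)^{-1}\le P_\gamma(\nu)\le K_\gamma\le P_0(1)=\log(1+\sigma^{-2})$, which gives the limit as $\gamma\downarrow0$. As $\gamma\uparrow1$, $(z/\nu)^\nu\le\nu^{-\nu}\to1$, so
\[
\limsup_{\gamma\uparrow1}K_\gamma\le\sup_{0<z\le1}\Big(\frac{\sqrt{\sigma^2+1}-\sqrt{\sigma^2+(1-z)^2}}z\Big)^2=\frac1{1+\sigma^2}
\]
by convexity of $z\mapsto\sqrt{\sigma^2+(1-z)^2}$.

(iii) Draw $S$ uniformly and set $\beta_j=1$ on $S$. Take i.i.d.\ $\varepsilon_i\sim N(0,k\sigma^2)$ and $v_i\sim N(0,I)$, independent of each other, of $S$ and of the instruments. Put $u_i=\varepsilon_i-v_i'\beta$. Then $(X,Z)$ is independent of $S$, and $Y_i$ has variance $k(1+\sigma^2)$. The mutual information between $S$ and the data is at most $\frac n2\log(1+\sigma^{-2})$. Since $\log\binom pk\ge(\kappa+o(1))n/2$, Fano's inequality keeps the average error probability away from $0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:ad}}

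(i) All estimates below are uniform in $t_1$. Suppose a LASSO solution $b$ has $b_j\ne0$ for all $j\in S$, and put $e=(y-\hat Ab)/t_1$. Optimality gives
\[
\max_j|\hat a_j'e|\le1,\qquad|\hat a_j'e|=1\ \ (j\in S),\qquad y'e=\norm b_1+t_1\norm e^2 .
\]
Let $\zeta\sqrt k$ be the distance from $e$ to the span of $\hat A_S$. By Lemmas \ref{l:mat}(b) and \ref{l:reach},
\[
\norm e^2/k=1+\zeta^2+o_p(1)\le1/\kt+o_p(1).
\]
This is impossible if $\kt>1$. Otherwise $\zeta\le\bar\zeta+o_p(1)$, where $\bar\zeta=(1/\kt-1)^{1/2}<\sigma/b_0$ by assumption. Writing $y=\hat A\beta+(w-E\beta)$ gives
\begin{equation}\label{e:ye}
y'e\le\norm\beta_1+k\sigma\zeta+o_p(k).
\end{equation}
In particular $\norm b_1=O_p(k)$. Split $b$ into blocks of $k$ entries in order of decreasing modulus. The norms of the blocks after the first sum to at most $\norm b_1/\sqrt k$. Since $\norm{\hat Ab}\le2\norm y$, Lemma \ref{l:mat}(a) gives $\norm b=O_p(\sqrt k)$ and $\norm{Eb}=O_p(1)$.

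Fix a small $\delta>0$. Let $\pi$ be the fraction of $j\in S$ with $|\beta_j|\le b_0+\delta$, which is eventually bounded away from $0$. Let $h_j=(1-\delta)\sgn(\beta_j)$ for these $j$, and $h_j=\sgn(\beta_j)$ for all other $j$. Put $a=\pi(2\delta-\delta^2)$. Take a fixed fine grid in $[0,\bar\zeta]$ containing its endpoints, let $\zeta_0$ be the largest grid point not exceeding $\zeta$, and set
\[
e_0=Ah+\sigma^{-1}(\zeta_0^2+a)^{1/2}w .
\]
Then $\norm{e_0}^2/k=1+\zeta_0^2+o_p(1)\le\norm e^2/k+o_p(1)$. Apply Lemma \ref{l:mat}(c) at each grid point. The variance of $\Gamma_j$ is at most $(1+o_p(1))/(2\log(p/k))$, so for every $\epsilon>0$,
\[
\sum_{j\in S}\Gamma_j^2+\sum_{j\notin S}(|\Gamma_j|-1-\epsilon)_+^2=o_p(k).
\]
Therefore $b'\hat A'e_0\le(1+\epsilon)\norm b_1+o_p(k)$. As $\epsilon$ is arbitrary,
\[
y'e_0=b'\hat A'e_0+t_1e'e_0\le y'e+o_p(k).
\]
On the other hand, $y'e_0\ge\norm\beta_1-k\pi\delta(b_0+\delta)+k\sigma(\zeta_0^2+a)^{1/2}-o_p(k)$. With \eqref{e:ye},
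\[
\frac{y'e_0-y'e}k\ge\pi\delta\left\{\frac{\sigma(1-\delta/2)}{(\bar\zeta^2+2\delta)^{1/2}}-b_0-\delta\right\}-\sigma(\zeta-\zeta_0)-o_p(1).
\]
The term in braces is positive for small $\delta$. A sufficiently fine grid gives a contradiction.

(ii) Let $\soft(\xi,t)=\sgn(\xi)(|\xi|-t)_+$. Apply Lemma \ref{l:loo} with $l=2$ and
\[
f_j(\xi_1,\xi_2)=\big(\soft(\xi_1,t_1),\ \soft(\xi_2,\,t_2/|\soft(\xi_1,t_1)|)\big),
\]
after clipping both arguments to a large interval $[-C,C]$. This map is Lipschitz, since its second component vanishes unless $|\soft(\xi_1,t_1)|\ge t_2/C$. Lemma \ref{l:mat}(d) applies to the two columns of $\xi^*$ with $r=r_1$ and $r=r_2$. The condition $t_1^2>\kt r_1^2$ verifies the remaining hypothesis of Lemma \ref{l:loo}.

W.h.p.\ the clipping is inactive at the fixed point $b$. The fixed point equations are then the optimality conditions of LASSO and adaptive LASSO. All LASSO solutions share one residual, so they vanish wherever $|\xi_{j1}(b)|<t_1$. The other indices lie in $S\cup J$ with $|J|=o_p(k)$, and by Lemma \ref{l:mat}(b) both problems have unique solutions. Finally, $b_{j2}\ne0$ exactly when $|\xi_{j2}(b)|(|\xi_{j1}(b)|-t_1)_+>t_2$. By Lemma \ref{l:mat}(d) and the assumed inequalities, w.h.p.\ this holds exactly for $j\in S$, with the correct signs. \qed

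\medskip
\noindent\textbf{Proof of Theorem \ref{t:comp}}

(i) Failure for $\kappa>K_{ad}$ is Theorem \ref{t:ad}(i). For $\kappa<K_{ad}$, take $t_1$ close to $b_0$, so that $t_1^2>\kappa r_1^2$, and then take $t_2$ small in Theorem \ref{t:ad}(ii).

For the comparison, choose $t<b_0$ with $\sigma^2/t^2+(1-\nu)^2<1/K_{ad}$. By Lemma \ref{l:scalar}(b), $Q(y)/y^2\le1/K_{ad}-c$ on $[t,b_0]$, and $Q(y)/y^2\le1+\sigma^2/y^2\le1/K_{ad}$ for $y>b_0$. Consider the average of $Q(y)/y^2$ over $[t,x]$ with weight $y^{\gamma-1}$. It is continuous in $x\ge t$, is always below $1/K_{ad}$, and tends to $0$ as $x\to\infty$ because $Q$ is bounded. Its supremum, which is $1/K(t)$, is therefore below $1/K_{ad}$.

(ii) Since $\kt<1$, there is $L$ with $L^2>\kt(1+L^2)$. Take $t_1=L\sigma$ and $t_2=\sigma$. As $\sigma\downarrow0$, the lower bound on $t_2$ in Theorem \ref{t:ad}(ii) is $O(\sigma^2)$ and the upper bound tends to $b_0^2$. So adaptive LASSO is sign consistent for small $\sigma$.

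Fix such a $\sigma$. If $t\le\sigma$, then $t^2/Q(t)\le1$. If $\sigma<t<b_0$, Lemma \ref{l:scalar}(b) gives
\[
\frac{B-\eta_t(B)}t=\frac{\gamma c_\gamma}2\Big(\frac t{\eta_t(B)}\Big)^{1-\gamma}\ge\frac{\gamma c_\gamma}2\Big(\frac\sigma{b_1}\Big)^{1-\gamma}.
\]
The right side tends to $1$ as $\gamma\uparrow1$. The first term of \eqref{e:K} therefore gives $\limsup_{\gamma\uparrow1}K_\gamma\le1<\kappa$. \qed

\end{document}
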